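# Efficient Oligopoly Dynamic Pricing under Discounting: Exact Equilibria with Bounded Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study repeated price competition among sellers with different costs who learn, from private sales, which of finitely many regular demand curves is true. Zhai and Zhao gave a collusive equilibrium with bounded regret under the limit of means criterion. We show that their benchmark is Pareto dominated whenever monopoly prices are interior. We then attain any point of the Pareto frontier that is strictly above the minmax profits. For every discount factor δ close to 1, and for the limit of means, we construct an exact ex post equilibrium with discounted regret bounded independently of δ, provided that two sellers can tell each model from each alternative at their target prices. Without this proviso the regret is O(log(1/(1−δ))) for δ < 1. Neither order can be improved in general. The equilibrium is subgame-perfect, except in a discounted duopoly, where it is perfect Bayesian. We prove that this exception is unavoidable.**

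***Index Terms*—Dynamic pricing, discounted repeated game, private learning, ex post equilibrium, regret.**

## I. Introduction

### A. Oligopoly Dynamic Pricing with Discounting

We consider the market of Zhai and Zhao [1]. Sellers with different marginal costs post prices to a sequence of customers. Prices are public, sales are private, and the demand curve is an unknown member of a finite set. The main theorem of [1] states that a strategy called DLC is subgame-perfect, is Pareto-efficient, and has bounded regret against a known-demand collusion $\sigma_C$.

That theorem uses the limit of means criterion, under which any finite number of slots is worthless. A seller then has no reason to misreport its sales for a temporary gain. Under discounting every such gain counts. Incentives must be exact for each report and each demand model, and bounded regret leaves only a constant budget for providing them.

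We show that this budget suffices. Under the regularity assumptions of Sec. III, we strengthen the theorem of [1] in three ways.

- **Equilibrium.** We obtain an exact equilibrium for every large discount factor $\delta$ and for the limit of means. The strategy is tuned to $\delta$, but the bound on discounted regret does not depend on it (Theorem 2).
- **Efficiency.** The benchmark may be any Pareto-efficient division of the market that is strictly above the minmax profits, and it may vary with the model. This also corrects [1]: some such division gives every seller more than $\sigma_C$ does (Theorem 1).
- **Identification.** Bounded regret requires only that, for each pair of models, two sellers have informative benchmark prices. For $\delta<1$, dropping this condition costs a logarithm (Theorem 3).

Sec. V-D gives lower bounds of both orders. It also shows why a discounted duopoly needs a belief-based notion of perfection. We use no side payments, public signals or public randomization.

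### B. Related Work

For a single seller facing finitely many demand models, bounded regret was established in [2], [3]. Discounted regret in monopoly pricing is studied in [4]. Recent work on competing learners, such as [5], analyzes prescribed algorithms and does not ask that they be best replies in the repeated game.

The closest results besides [1] are folk theorems for discounted games with an unknown state. Wiseman [6] and Fudenberg and Yamamoto [7] use public or almost public signals. Yamamoto [8] treats private learning, and Sugaya and Yamamoto [9] prove an ex post folk theorem for generic private signals. At a Pareto-efficient target, a limit theorem of this kind yields regret $o(1/(1-\delta))$. Hörner and Takahashi [10] obtain convergence rates when payoffs are known. We treat only the pricing game, but we reduce the regret to $O(1)$. We know of no earlier bound of this order for exact discounted equilibria with private learning at an efficient target.

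Several of our tools are borrowed. Promised payoffs come from [11], and their state-by-state form from [7], [12]. Tying a player's payoff to the reports of others is due to [13], [14], and checking reports through correlated signals is due to [15]. Both ideas are also central to [9]. Communication through prices follows [1], and our punishment is Blume's equilibrium [16]. The gain from letting asymmetric firms sell at their own monopoly prices is classical [17]. Our contribution is a way of keeping the promises that costs only a constant on the frontier.

## II. Preliminaries

A state $\theta$ in a finite set $\Omega$ is fixed and unknown. In slot $t$, the players choose an action profile $a_t$, and player $i$ has expected payoff $u_i^\theta(a_t)$. For $\delta<1$, a strategy profile has payoffs
$$U_i^\theta=(1-\delta)\,\mathbb E_\theta\sum_{t\ge1}\delta^{t-1}u_i^\theta(a_t).$$
The case $\delta=1$ denotes the limit of means, $U_i^\theta=\liminf_T T^{-1}\mathbb E_\theta\sum_{t\le T}u_i^\theta(a_t)$.

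A private history lists all past actions and one player's signals. A joint history lists the actions and everyone's signals.

**Definition 1** ([1]). A profile is *subgame-perfect* if, for every $\theta$ and every joint history, its continuation is a Nash equilibrium in state $\theta$.

**Definition 2.** A profile is *ex post perfect Bayesian* if, for every $\theta$, each continuation strategy is optimal in state $\theta$ after every private history. Beliefs about the others' signals are updated by Bayes' rule whenever it applies.

Both notions allow a deviator to know $\theta$. The first also allows it to know the others' past signals.

**Definition 3.** A profile is *Pareto-efficient* if in no state can another profile raise one player's payoff without lowering another's.

## III. Problem Formulation

There are $N\ge2$ sellers with costs $c_1<\dots<c_N$. In each slot, seller $i$ posts a price in $[c_i,p_u]$. The customer buys at the lowest price $p$ with probability $\rho^\theta(p)$, independently of the past, and breaks ties uniformly. A seller observes all prices and its own sales. We scale money so that $p_u-c_1\le1$.

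Let $r_i^\theta(p)=(p-c_i)\rho^\theta(p)$. If $\nu$ sellers post the lowest price $p$, each of them has payoff $u_i^\theta=r_i^\theta(p)/\nu$, and the rest have payoff $0$. We assume the following throughout.

**(A1)** Each $\rho^\theta:[c_1,p_u]\to[0,1]$ is continuously differentiable and strictly decreasing. Each $r_i^\theta$ has a unique maximizer $p_i^\theta>c_N$ and is strictly increasing on $[c_i,p_i^\theta]$.

**(A2)** Each $p_i^\theta<p_u$, and no two models coincide on all of $(c_N,p_u)$.

(A1) is the setting of [1]. We add (A2), which holds in the examples of [1]. Write
$$\pi_i^\theta=r_i^\theta(p_i^\theta),\qquad m_1^\theta=r_1^\theta(c_2),\qquad m_i^\theta=0\quad(i\ge2).$$
Seller 1 can secure nearly $m_1^\theta$ by pricing just below $c_2$. By Theorem 1(a) below, the $m_i^\theta$ are therefore the minmax profits.

## IV. Efficient Pricing under a Known Demand Model

A *plan* is a finite list of pairs (seller, price), with prices in $(c_N,p_u)$ and positive weights summing to one. Slot $t$ goes to the pair with the largest value of
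$$t\cdot(\text{weight})-(\text{number of its earlier slots}),$$
with ties broken in a fixed order. That seller posts that price, and the others stay *idle* at $p_u$.

Suppose there are at most $G$ pairs. After each slot, the differences between $t\cdot(\text{weight})$ and the slot counts sum to zero, and by induction each exceeds $-1$. Hence in any $\tau$ consecutive slots, each pair's count is within $G$ of $\tau$ times its weight.

A *benchmark* assigns a plan to each model. Let $b_i^\theta(t)$ be seller $i$'s profit in slot $t$ under plan $\theta$ and model $\theta$, and let $v_i^\theta$ be its long-run mean. With $H=G^2$, summation by parts gives, for all $t\le T$ and $\delta\le1$,
$$\Big|\sum_{s=t}^{T}\delta^{s-t}\big(b_i^\theta(s)-v_i^\theta\big)\Big|\le H. \tag{1}$$
The benchmark is *admissible* if $v_i^\theta>m_i^\theta$ for all $i,\theta$. It is *efficient* if seller $i$'s only price in plan $\theta$ is $p_i^\theta$.

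In the collusion $\sigma_C$ of [1], the $\nu$ cheapest sellers share the market. The price is $c_{\nu+1}$ if $\nu<N$ and $p_1^\theta$ if $\nu=N$, and $\nu$ is chosen to maximize seller 1's profit.

**Theorem 1.**

(a) One mixed price profile is a one-shot equilibrium under every $\theta$, with profits $m_i^\theta$.

(b) Every strategy profile satisfies $\sum_iU_i^\theta/\pi_i^\theta\le1$. Every positive vector attaining equality is the mean profit of an efficient plan.

(c) Some admissible efficient benchmark gives every seller strictly more than $\sigma_C$ under every model.

*Proof.* (a) Let $d=c_2-c_1$ and $d'=\min\{d,p_u-c_2\}$. Seller 1 posts $c_2$, seller 2 mixes uniformly on $[c_2,c_2+d']$, and the rest post $p_u$. No seller $i\ge2$ can earn a profit. Seller 1 loses by lowering its price, by (A1). At $c_2+x$ with $0<x\le d'$, it earns at most $(d+x)(1-x/d)\rho^\theta(c_2)\le m_1^\theta$. Higher prices earn nothing.

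(b) The ratio $u_i^\theta(a)/\pi_i^\theta$ is at most $i$'s share of the customer, and the shares sum to one. For the second claim, give the pair $(i,p_i^\theta)$ the weight $U_i^\theta/\pi_i^\theta$.

(c) First, $p_1^\theta\ne p_2^\theta$. Otherwise the two first-order conditions would force $\rho^\theta$ to vanish at an interior price. So under $\sigma_C$ some active seller is away from its monopoly price; when $\nu=1$, this holds because $c_2<p_1^\theta$. The profits $w_i^\theta$ of $\sigma_C$ thus leave a slack $s^\theta=1-\sum_iw_i^\theta/\pi_i^\theta>0$. Also $w_i^\theta\ge m_i^\theta$, since $\nu=1$ is available. Use the weights $w_i^\theta/\pi_i^\theta+s^\theta/N$. ∎

Thus, under (A1)–(A2), the Pareto-efficiency claims of [1] do not hold as stated.

## V. Efficient Pricing under an Unknown Demand Model

Fix an admissible benchmark. We measure regret separately for each seller:
$$R_i^\theta(T)=\mathbb E_\theta\sum_{t=1}^T\delta^{t-1}\big(b_i^\theta(t)-u_i^\theta(a_t)\big). \tag{2}$$
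Our identification condition is the following.

**(W)** For all $\omega\ne\theta$, at least two sellers each have a price $p$ in plan $\omega$ with $\rho^\theta(p)\ne\rho^\omega(p)$.

In [1], all models must differ pairwise at all benchmark prices. For a given benchmark, (W) asks less, although our benchmark prices generally differ from those of [1].

### A. Demand Learning with Accounts

Our strategy, Demand Learning with Accounts (DLA), keeps a public account for each seller and each model. The account records the regret that the seller still has to bear if that model is true. When reports refute a model, its accounts are reset to a high level. This rarely happens to the true model, so it costs little.

**Constants.** Let $P\subset(c_N,p_u)$ be a finite set that contains all benchmark prices and separates every two models. Let $\kappa$ be the least nonzero gap between two models at a price in $P$, and let $\mu=\min_{\theta,\,p\in P}\rho^\theta(p)/2\in(0,1/2]$.

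Let $q_i^\theta$ be the price of seller $i$ in plan $\theta$ with the largest $r_i^\theta$. Every seller appears in every plan, so we can choose $\gamma\in(0,1]$ with
$$\gamma\le v_i^\theta-m_i^\theta,\qquad \gamma\le r_i^\theta(q_i^\theta)-v_i^\theta\qquad\text{for all }i,\theta.$$
Let $K=\lceil24/\gamma\rceil$. Choose an integer
$$A\ge\max\{N|P|+3,\ 4H/\gamma,\ (G+1)/w_{\min}\},$$
where $w_{\min}$ is the least weight in any plan. For a sample size $n$, put
$$\ell=An,\qquad D=K\ell,\qquad \varepsilon(n)=2N|P|\exp(-n\kappa^2/8),\qquad \xi(n)=26D\,\varepsilon(n).$$
Any $\ell$ consecutive slots of a plan contain each of its pairs at least $n$ times.

Fix $n_0\ge6$ with $\sum_{n\ge n_0}\xi(n)\le1$. Let $\bar n$ be the least $n\ge n_0$ with $\xi(n)\le1-\delta$, and let $\bar n=\infty$ if $\delta=1$. Epoch $k$ uses the sample size $n_k=\min\{n_0+k-1,\bar n\}$.

For $\delta<1$, put $B=13KA\bar n$. Since $B=O(\log\frac1{1-\delta})$, there is $\delta_0<1$ such that
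$$(1-\delta)(B+H+1)\le\gamma\mu/4\qquad\text{for }\delta\in[\delta_0,1). \tag{3}$$

**Accounts.** Every account $y_i^\theta$ starts at $C=5KAn_0$. In each slot it is first *settled* to a value $y^+$, and then *updated*:
$$y_i^\theta(t+1)=\frac{y^+-b_i^\theta(t)+u_i^\theta(a_t)}{\delta}. \tag{4}$$
Usually $y^+$ is the current value $y$. A *settlement at level $L$* takes place in the last slot of a stage and uses all messages sent in that stage. It sets
$$y^+=\begin{cases}L&\text{if the account is refuted},\\[2pt] \dfrac{y-eL}{1-e}&\text{otherwise, in which case the account is }\textit{kept}.\end{cases} \tag{5}$$
Here $e$ is the probability of refutation under the account's own model and truthful messages, computed at the start of the stage.

**Messages.** Messages are encoded by distinct prices in $(\max P,p_u]$.

Suppose seller $j$ has sold alone for $n$ slots at each of some prices. Its *report* $Z_j$ is the set of models $\theta$ such that, at each of these prices $p$, its sale frequency differs from $\rho^\theta(p)$ by less than $\kappa/2$. A report is *legal* if all models in it agree at these prices. Truthful reports are legal.

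The reports *refute* account $(i,\theta)$ if $\theta\notin Z_j$ for some $j\ne i$.

**Epochs.** Each epoch starts with a current model $\omega$, which is arbitrary in epoch 1. Plans are always indexed by calendar time.

1. *Cooperation ($2\ell$ slots).* The sellers follow plan $\omega$, with one exception. A seller with $y_i^\omega>5D$ at the start is *rich*, and it posts $c_i$ in its slots of the second half. Each seller forms its report from its first $n$ slots at each of its plan prices. It sends the report in its first idle slot of the second half. All accounts are settled at level $6D$. If every report contains $\omega$, the epoch ends.

2. *Repayment ($D$ slots).* We show below that at most one account is under $4D$, and that it has the form $(j,\omega)$. If there is one, seller $j$ sells alone at $q_j^\omega$ throughout the stage. Otherwise seller 1 posts $c_1$ and the others stay idle.

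3. *Survey ($N|P|n+1$ slots).* In a fixed order, each seller sells alone for $n$ slots at each price in $P$. All sellers then report simultaneously, and all accounts are settled at level $10D$.

4. *Cross-check ($n+1$ slots).* This stage occurs only if $N=2$ and the survey kept accounts $(1,\theta_1)$ and $(2,\theta_2)$ with $\theta_1\ne\theta_2$. Take $p\in P$ separating these models, and label the sellers $h,l$ so that $\rho^{\theta_h}(p)>\rho^{\theta_l}(p)$. Both post $p$ for $n$ slots. Then each simultaneously *claims* the set of these slots in which it sold; any subset is a legal claim. If $h$ claims at least $n(\rho^{\theta_h}(p)+\rho^{\theta_l}(p))/4$ slots, account $(l,\theta_l)$ is refuted. Otherwise $(h,\theta_h)$ is refuted. Only these two accounts are settled, at level $10D$.

We show below that the accounts not refuted in Stages 3–4 all belong to one model. That model becomes current. If there are no such accounts, $\omega$ remains current.

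**Trigger.** The sellers switch forever to the profile of Theorem 1(a) if the two claims overlap, or if someone posts a price that is neither prescribed nor the code of a legal message due in that slot.

**Theorem 2.** Properties of DLA. Let the benchmark be admissible and satisfy (W). For every $\delta\in[\delta_0,1]$:

- DLA is subgame-perfect if $N\ge3$ or $\delta=1$. It is ex post perfect Bayesian if $N=2$ and $\delta<1$.
- $R_i^\theta(T)\le C$ for all $i,\theta,T$, where $C$ does not depend on $\delta$.
- $|U_i^\theta-v_i^\theta|\le(C+H)(1-\delta)$. For an efficient benchmark, DLA is thus Pareto-efficient at $\delta=1$ and within $O(1-\delta)$ of the frontier otherwise.

### B. Proof of Theorem 2

Let $\eta_k=\sum_{j\ge0}\delta^j\xi(n_{k+j})$. Then $\eta_k=\xi(n_k)+\delta\eta_{k+1}$. The choice of $n_0$ and $\bar n$ gives $0\le\eta_k\le2$.

**Lemma 1.** Along every play without a trigger, truthful or not, DLA is well defined and all accounts stay in $[0,13D]$. At the start of epoch $k$, with current model $\omega$,
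$$\eta_k\le y_i^\omega\le10D+3\ell,\qquad 5D\le y_i^\theta\le10D+3\ell\quad(\theta\ne\omega). \tag{6}$$

*Proof.* An update changes an account by
$$u-b+\frac{1-\delta}{\delta}\,(y^++u-b).$$
While $y^+\in[0,13D]$, the last term is at most $\gamma/4$ in absolute value, by (3). With (1) and $H\le\gamma\ell/4$, this gives four estimates.

- (E1) An update moves an account by at most $2$.
- (E2) If seller $i$ earns nothing for $\tau\ge\ell$ consecutive slots, the updates to each of its accounts sum to at most $-\gamma\tau/2$.
- (E3) If $i$ sells alone at $q_i^\theta$ for $\tau\ge\ell$ consecutive slots, the updates to $(i,\theta)$ are nonnegative and sum to at least $\gamma\tau/2$.
- (E4) If $u=b$, the update divides the account by $\delta$, which adds at most $\gamma/4$.

Hoeffding's inequality gives $e\le\varepsilon(n)\le1/2$ in every settlement. Indeed, refuting the true model requires a frequency error of at least $\kappa/2$ in a report, or $\kappa/4$ in the cross-check. Hence:

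- (E5) A settlement moves a kept account by $e|y-L|/(1-e)\le\xi(n)\le1$.

We argue by induction on time. The estimates apply until an account first leaves $[0,13D]$, and the bounds below show that none does. Condition (6) holds for $k=1$. Note that $D\ge24\ell$ and $\gamma D/2\ge12\ell$.

*Stage 1.* A refuted account ends within $2$ of $6D$. A kept account $(i,\theta)$ with $\theta\ne\omega$ ends in $[5D-5\ell,\,10D+8\ell]$. A kept account $(i,\omega)$ ends in $[\eta_{k+1},\,10D+3\ell]$, for the following reasons.

- If $i$ is not rich, (E4) applies in every slot. The account ends between $(\eta_k-\xi(n_k))/\delta=\eta_{k+1}$ and $5D+5\ell$.
- If $i$ is rich, the account stays above $5D-5\ell$. By (E4), (E2) and (E5), its net change is at most $\gamma\ell/4-\gamma\ell/2+1\le0$.

We also record a consequence of (W):

$(*)$ If $(i,\omega)$ is kept, then $(i,\theta)$ is refuted for every $\theta\ne\omega$.

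Indeed, some $j\ne i$ has a price separating $\theta$ from $\omega$. Its legal report contains $\omega$ and therefore excludes $\theta$.

Let $D'\in[D,D+KA]$ be the value of $D$ in the next epoch. Since $n\ge6$, we have $6D-2\ge5D'$. So if every report contains $\omega$, then $(*)$ gives (6) for epoch $k+1$.

*Stage 2.* Otherwise some $Z_j$ excludes $\omega$, and all $(i,\omega)$ with $i\ne j$ are refuted. Thus only $(j,\omega)$ can be under $4D$. If it is, then it was kept, and by $(*)$ the other accounts of $j$ are within $2$ of $6D$.

The accounts of a seller that is not repaid start in $[4D,\,10D+8\ell]$ and fall by between $12\ell$ and $2D$. If $j$ is repaid, then $(j,\omega)$ never falls and ends in $[12\ell,6D]$, while the other accounts of $j$ end in $[4D-2,\,8D+2]$. All accounts therefore end in $[12\ell,\,10D-4\ell]$.

*Stages 3–4.* Together these last at most $\ell$ slots. Until it is refuted, an account stays in $[8\ell,10D]$, by (E1) and (E5). In particular,
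$$y\le10D\quad\text{for both accounts settled in Stage 4.} \tag{7}$$
A refuted account ends within $2\ell$ of $10D$.

A legal survey report contains at most one model. So the survey keeps $(i,\theta)$ only if $Z_j=\{\theta\}$ for all $j\ne i$. If $N\ge3$, any two kept accounts rely on a common report and hence share a model. If $N=2$, each seller has at most one kept account, and Stage 4 refutes one of the two when their models differ.

Every account outside the new current model has thus been refuted, and (6) follows for epoch $k+1$. ∎

Now fix $i$ and $\theta$ and drop them from the notation. Let $J_s=y^+-y$ be the jump in slot $s$. Before a trigger, (4) telescopes to
$$\sum_{s=t}^T\delta^{s-t}(u_s-b_s)=-y(t)-\sum_{s=t}^T\delta^{s-t}J_s+\delta^{T+1-t}y(T+1). \tag{8}$$
Before the last slot of a stage, the expected profits $u_s$ do not depend on sales or legal messages in that stage. The value $y$ in (5) is therefore fixed when the stage starts. This gives two facts.

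- (J1) Under DLA and model $\theta$, the jump of a stage has mean zero, given any joint history at the start of that stage.
- (J2) If the others follow DLA, seller $i$'s legal message does not affect its own jump in that stage. The only exception is account $(h,\theta_h)$ in Stage 4, where the jump is nonincreasing in the number of slots claimed.

For the last assertion, (7) shows that the kept value in (5) is at most the refuted value $10D$.

**Regret and payoffs.** At most one seller sells in a slot, so truthful claims never overlap and DLA never triggers. By (8), (J1) and Lemma 1,
$$R(T)=C-\delta^T\,\mathbb E\,y(T+1)\le C.$$
For $\delta<1$ this gives $R(\infty)=C$, and (1) gives the payoff bound. For $\delta=1$, epoch $k$ lasts at least $2k$ slots. The accounts up to slot $T+1$ are then bounded by a number $B_T=O(\sqrt T)$, and so $U=v$.

**Equilibrium for $\delta<1$.** After a trigger, the sellers repeat a one-shot equilibrium. Before a trigger, it suffices to check one-shot deviations, since payoffs are bounded and discounted.

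Let $\beta_t=\sum_{s\ge t}\delta^{s-t}b_s$. By (8) and (J1), the unnormalized value of taking any legal action in slot $t$ and then following DLA is
$$\beta_t-y(t)-\delta^{s-t}\,\mathbb E J_s, \tag{9}$$
provided the claims do not overlap. Here $s$ is the last slot of the current stage. A message may change the later stages, but their jumps all have mean zero.

Causing the trigger in slot $t$ is worth at most $X=1+m/(1-\delta)$. By (1) and (3),
$$\beta_t-X\ge\frac{\gamma}{1-\delta}-H-1\ge\frac{4B}{\mu}. \tag{10}$$
The value (9) is at least $\beta_t-2B$, so an illegal price does not pay. By (J2), a false legal report leaves (9) unchanged. These comparisons hold at every joint history, even for a deviator that observes all sales. For $N\ge3$, this proves subgame perfection.

For $N=2$ it remains to check the claims. A truthful claim is worth $\beta_t-\mathbb Ey^+\ge\beta_t-B$. Omitting sales does not help, by (J2).

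Call a claim *false* if it includes a slot in which the seller did not sell. Prices in the tied slots do not depend on sales. By Bayes' rule, the rival sold in such a slot with probability $\rho^\theta(p)/(2-\rho^\theta(p))\ge\mu$. A false claim therefore triggers with probability at least $\mu$. Since $y^+\ge0$, it is worth at most $\beta_t-\mu(\beta_t-X)\le\beta_t-4B$. Truthful claims are thus optimal.

**Equilibrium for $\delta=1$.** Fix a joint history before slot $t$ with no trigger. By (8) and (J1), following DLA has mean payoff $v$. Now let seller $i$ deviate arbitrarily.

Consider a stage with a settlement that starts at or after $t$ and is due to end by $T$. Condition on the history at its start, and let $f$ be the probability of a trigger during the stage. Let $J^\circ$ be the jump that would result, with the same customers, if $i$ followed DLA in this stage. Then $\mathbb EJ^\circ=0$ and $|J^\circ|\le B_T$.

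If there is no trigger and no false claim, (J2) gives $J\ge J^\circ$. A false claim lowers the jump by at most $B_T$. It triggers with conditional probability at least $\mu$, so it is made with probability at most $f/\mu$. Hence
$$\mathbb E[-J;\ \text{no trigger}]\le(1+1/\mu)\,B_T\,f.$$
The trigger occurs at most once, so the values $f$ have expected sum at most one.

The stage in progress at $t$ and the last term of (8) each add at most $B_T$. The trigger slot adds at most $1$. Later slots add at most $H$ in expectation, by (1) and $m<v$. Thus
$$\mathbb E\sum_{s=t}^T(u_s-b_s)\le(3+1/\mu)B_T+H+1=o(T),$$
and the deviation has mean payoff at most $v$. ∎

### C. Removing the Identification Condition

**Corollary 1.** Assume only (A1)–(A2). For every $\delta\le1$ close enough to $1$, there is an equilibrium, in the sense of Theorem 2, in which every seller under every model earns strictly more than under $\sigma_C$ with known demand.

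*Proof.* Take the benchmark of Theorem 1(c) and a finite set of prices in $(c_N,p_u)$ that separates all models. In each plan, move a small weight to every pair formed by a seller and one of these prices. The strict inequalities persist and (W) holds. Apply Theorem 2. ∎

A benchmark that violates (W) can also be attained without this perturbation.

**Theorem 3.** For every admissible benchmark there are $\delta_1<1$ and $C'$ with the following property. For each $\delta\in[\delta_1,1)$, there is an equilibrium, in the sense of Theorem 2, with $R_i^\theta(T)\le C'\log\frac1{1-\delta}$ for all $i,\theta,T$.

*Proof.* Use the same parameters in every epoch:
$$\zeta=\frac{\gamma\mu}{104K},\qquad \ell=\Big\lfloor\frac{\zeta}{1-\delta}\Big\rfloor,\qquad D=K\ell,\qquad B=13D.$$
Let $n$ be the least integer with $26D\,\varepsilon(n)\le1$, and put $S=(N|P|+3)n$ and $\eta=8S/\zeta$. These three numbers are $O(\log\frac1{1-\delta})$. For $\delta$ near $1$, inequality (3) holds, and
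$$\ell\ge A,\qquad \ell(1-\delta)\ge\zeta/2,\qquad \eta+2S+2\le\gamma\ell/4.$$

Make two changes to DLA. First, Stage 1 follows the survey schedule in its first $N|P|n$ slots, and its reports use these samples. Second, play begins at Stage 3, with all accounts equal to $\eta+2S+2$.

We check Lemma 1 with $\eta$ in place of $\eta_k$. The opening Stages 3–4 move an unrefuted account by at most $2S+2$, so (7) holds in them and (6) holds after them. Legal reports now contain at most one model, so $(*)$ holds without (W).

In Stage 1, the net change in a rich seller's kept account $(i,\omega)$ is at most $2S+\gamma\ell/4-\gamma\ell/2+1\le0$. For a seller that is not rich, the account loses at most $2S$ and is then divided by $\delta$ at least $\ell$ times before settlement. If kept, it ends at or above
$$(\eta-2S)(1+\zeta/2)-1\ge\eta.$$
The rest of Sec. V-B is unchanged, and the regret is at most the initial account. ∎

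### D. Limits to Further Improvement

The first result shows that the orders in Theorems 2 and 3 cannot be improved in general. Its proof is the standard change-of-measure argument.

**Proposition 1.** Let the benchmark be efficient and let $\delta\in[1/2,1)$. Suppose two models satisfy $p_i^\omega\ne p_i^\theta$ for all $i$. Under any strategy profile, the largest regret at $T=\infty$, over sellers and these two models, is at least a positive constant independent of $\delta$. It is $\Omega(\log\frac1{1-\delta})$ if, in addition, the Bernoulli divergence satisfies, for some constant $\Gamma$,
$$\mathrm{kl}\big(\rho^\omega(p),\rho^\theta(p)\big)\le\Gamma\big(1-r_i^\omega(p)/\pi_i^\omega\big)\quad\text{for all }i\text{ and }p\in[c_i,p_u]. \tag{11}$$

Both hypotheses hold when $\rho^\omega$ is linear with values in $(0,1)$ and $\rho^\theta=\rho^\omega+\epsilon\prod_i(p-p_i^\omega)$ for small $\epsilon\ne0$.

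*Proof.* Let $\lambda^\theta(a)=1-\sum_iu_i^\theta(a)/\pi_i^\theta\ge0$, and put
$$\Lambda^\theta=\sum_iR_i^\theta(\infty)/\pi_i^\theta=\mathbb E_\theta\sum_t\delta^{t-1}\lambda^\theta(a_t).$$
For every $a$, compactness and the uniqueness of maximizers give
$$\lambda^\omega(a)+\lambda^\theta(a)\ge\lambda_0:=\min_{i,p}\big(2-r_i^\omega(p)/\pi_i^\omega-r_i^\theta(p)/\pi_i^\theta\big)>0.$$
The law of $a_1$ is the same under both models, so $\Lambda^\omega+\Lambda^\theta\ge\lambda_0$.

Let $T=\lceil1/(1-\delta)\rceil$, so that $\delta^{t-1}\ge1/4$ for $t\le T$. By (11) and the chain rule, the laws of the first $T$ slots satisfy $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_\theta)\le4\Gamma\Lambda^\omega$. The Bretagnolle–Huber inequality [18] states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb Q))$. Apply it to $E=\{\lambda^\omega(a_t)\ge\lambda_0/2\}$ and sum over $t\le T$:
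$$\Lambda^\omega+\Lambda^\theta\ge\frac{\lambda_0T}{16}\exp(-4\Gamma\Lambda^\omega).$$
Hence $\max\{\Lambda^\omega,\Lambda^\theta\}=\Omega(\log T)$. ∎

The second result shows that the duopoly exception in Theorem 2 is necessary.

**Proposition 2.** Let $N=2$ and $\delta<1$. Every subgame-perfect equilibrium satisfies
$$U_1^\omega/\pi_1^\omega+U_2^\theta/\pi_2^\theta\le1\qquad\text{for all }\omega,\theta.$$
Hence, if the weights of an efficient benchmark vary with the model, every such equilibrium has regret $\Omega(1/(1-\delta))$ for some seller and model.

*Proof.* By Definition 1, seller 1's continuation payoff under $\omega$ is its best-reply value against seller 2's continuation strategy. It therefore depends only on seller 2's private history. So its one-step recursion remains valid under any law of sales in which seller 2's sale, given the past and the current prices, has its probability under $\omega$. The same holds for seller 2's payoff under $\theta$, with the roles exchanged.

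Consider the law in which seller 2 sells with its probability under $\omega$, seller 1 sells with its probability under $\theta$, and they never both sell. This law exists because, at a tie, the two probabilities sum to $(\rho^\omega(p)+\rho^\theta(p))/2\le1$. Iterating both recursions under it gives
$$\frac{U_1^\omega}{\pi_1^\omega}+\frac{U_2^\theta}{\pi_2^\theta}=(1-\delta)\,\mathbb E\sum_t\delta^{t-1}\Big(\frac{u_1^\omega(a_t)}{\pi_1^\omega}+\frac{u_2^\theta(a_t)}{\pi_2^\theta}\Big)\le1,$$
since each ratio is at most that seller's share of the customer.

If seller 1's weight is larger in plan $\omega$ than in plan $\theta$, then $v_1^\omega/\pi_1^\omega+v_2^\theta/\pi_2^\theta>1$. The regret bound now follows from (1). ∎

## VI. Numerical Example

Take the example of [1], with $\rho^1(p)=1.3-0.6p$, $\rho^2(p)=1.1-0.4p$, $p_u=2$ and $c_1=0.5$. The curves cross only at $p=1$. For $c_2\in\{0.6,1\}$, all monopoly prices lie in $(1,2)$, so every admissible efficient benchmark satisfies (W). The table compares mean profits, computed from the definitions.

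| $c_2$ | Model | Profits under $\sigma_C$ | Weight of seller 1 | Efficient benchmark |
|---|---|---|---|---|
| 0.6 | 1 | (0.2083, 0.1833) | 0.5 | (0.2083, 0.1841) |
| 0.6 | 2 | (0.2531, 0.2306) | 0.5 | (0.2531, 0.2311) |
| 1 | 1 | (0.350, 0) | 0.9 | (0.375, 0.020) |
| 1 | 2 | (0.350, 0) | 0.8 | (0.405, 0.061) |

For large $\delta$, DLA attains the last column with bounded regret. For $c_2=1$ the weights vary with the model, so by Proposition 2 no discounted equilibria in the sense of Definition 1 approach these profits.

## VII. Conclusion

Patient sellers who learn demand privately can reach any strictly individually rational point of the Pareto frontier in an exact equilibrium. Under (A1)–(A2), the discounted regret is bounded when (W) holds and is at most logarithmic otherwise. We have not shown that (W) is necessary. In particular, the optimal order remains open when only one seller has informative benchmark prices.
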